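\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bV}{\overline{V}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\bO}{\overline{\Omega}}

\title{\bf On Sharp Conditions for Selection of Cross-Section Averages under Arbitrary Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Information criteria (ICs) are known to select a minimal sufficient set of cross-section averages (CAs) when the factors are stationary or mildly integrated. We impose no time series model on the factors, allow long memory in the errors, and obtain a condition on the penalty that is necessary and sufficient for consistency over the resulting class. With short-memory errors, a valid penalty exists exactly when the mean square of the weakest factor is of larger order than $1/N+1/T$. We then propose a volume criterion that lowers this threshold to $1/N$, and to $1/(N\sqrt T)$ for independent units. It adapts to unknown serial dependence and also covers random walk errors and fixed $T$. No selection rule can improve on its thresholds.
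\end{abstract}

MOS subject classification: 91B84

\section{Introduction}

Let $k$ variables be observed for units $i=1,\ldots,N$ over $T$ periods, with
\begin{align}
X_i=F\Gamma_i+V_i. \label{model}
\end{align}
Here $X_i\in\mathbb R^{T\times k}$, the columns of $F\in\mathbb R^{T\times m}$ are latent factors, $\Gamma_i\in\mathbb R^{m\times k}$ contains the loadings, and $V_i$ is idiosyncratic. The Common Correlated Effects (CCE) approach of \citet{P06} proxies $F$ by the cross-section averages (CAs) $\bX=N^{-1}\sum_iX_i=F\bG+\bV$. Too few averages leave factors uncontrolled, and redundant ones generate bias \citep{KRW17}. The aim is thus to find $m$ averages whose mean loadings are linearly independent, without knowing $m$.

\citet{MW23} (MW) and \citet{DVS24} (DVS) do this for stationary factors with information criteria (ICs) modelled on \citet{BN02}; see also \citet{KUW19}. The closest result to ours is Theorem 1 in the revised version of \citet{DS25} (DS). They let all factors be mildly integrated with a common exponent $\tau\in[0,1)$, and require martingale difference errors if $\tau>0$. The IC is then consistent for a unique sufficient set if its penalty satisfies $p\to0$ and $p\min(N,T)\to\infty$. Related work estimates a dimension rather than a set. \citet{J22} and \citet{DES24} do so from the CAs, while \citet{B04} and \citet{AHT26} treat principal components with integrated and fractionally integrated factors.

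CCE estimation itself tolerates far more general factors \citep{W18}. It is therefore natural to ask whether selection needs a factor process at all, which penalties work, and whether another rule can succeed where the IC fails. We answer these questions in terms of one number, the order $\mu$ of $\lambda_{\min}(F'F)/T$.

Theorem 1 characterizes the valid penalties for arbitrary factor paths. For short-memory errors, the necessary and sufficient condition is
\begin{align}
p\min(N,T)\to\infty\quad\text{and}\quad (e^{kp}-1)/\mu\to0. \label{short}
\end{align}
The theorem also covers long memory, non-nested competitors and non-unique sufficient sets. Theorem 2 gives a new criterion that is consistent for weaker factors, for integrated errors and for fixed $T$. Theorem 3 shows that its requirement on $\mu$ is the weakest possible.

The new criterion borrows from two other literatures. Choosing columns by maximal volume is a standard device in matrix approximation \citep{GT01}. Removing noise bias through inner products of distinct observations comes from high-dimensional mean testing \citep{CQ10}. The rate we obtain for independent units is the separation rate of that testing problem \citep{B02,BF21}, and our lower bound uses its random sign construction. The additional work here is to reach this rate for an unknown rank and subset, in the presence of other factors of unrestricted size with heterogeneous loadings.

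\section{Econometric Setup}

For $M\subseteq\{1,\ldots,k\}$ with $|M|=g\geq0$, let $q_M\in\mathbb R^{k\times g}$ select the columns in $M$. We write $P_A$ for the orthogonal projection on the columns of $A$, $P_A^\perp=I-P_A$, and $P_M=P_{\bX q_M}$. The criterion of DVS, with a non-random penalty $p=p_{N,T}\geq0$, is
\begin{align}
\IC(M)=\ln\det Q_M+gkp,\qquad Q_M=\frac1{NT}\sum_{i=1}^NX_i'P_M^\perp X_i,
\end{align}
and $\widehat M$ minimizes it over all subsets. A rule is \emph{consistent} if, with probability approaching one (w.p.a.1), it selects a member of
\begin{align*}
\mathcal M_0=\{M:\ |M|=m,\ \det(\bG q_M)\neq0\}.
\end{align*}
Throughout, $1\leq m\leq k$ are fixed, $N\to\infty$, and $T$ and all other quantities may depend on $N$. The norm $\|\cdot\|$ is Frobenius, $A^+$ is the Moore--Penrose inverse, and $\lambda_l(\cdot)$ and $\sigma_l(\cdot)$ are eigenvalues and singular values in decreasing order. We put $t_r(A)=\sum_{l>r}\lambda_l(A)$, $\X=[X_1,\ldots,X_N]$, $\V=[V_1,\ldots,V_N]$ and $v=\mathrm{vec}(\V)$. In the assumptions, $\kappa\geq1$ is some constant.

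\textbf{Assumption 1.} $F$ is independent of $\V$, and $T\mu/\lambda_{\min}(F'F)=O_p(1)$ for a non-random sequence $\mu>0$.

\textbf{Assumption 2.} There is a non-random $T\times T$ matrix $\Omega\succeq0$ with $\tr\Omega=T$ such that, for $\Psi=I_{Nk}\otimes\Omega$,
\begin{itemize}
\item[(a)] $\E v=0$ and $\E vv'\preceq\kappa\Psi$;
\item[(b)] $\Var(v'Bv)\leq\kappa\|\Psi^{1/2}B\Psi^{1/2}\|^2$ for every non-random $B$.
\end{itemize}

\textbf{Assumption 3.} The loadings are non-random, $N^{-1}\sum_i\|\Gamma_i\|^2\leq\kappa$ and $\sigma_m(\bG)\geq1/\kappa$.

\textbf{Assumption 4.} $\lambda_1(\Omega)/T\to0$, and both $(NT)^{-1}\sum_i\E V_i'V_i$ and $NT^{-1}\E\bV'\bV$ are $\succeq\kappa^{-1}I_k$ for large $N$.

Assumption 1 bounds the factors only from below. Stationary factors have $\mu=1$, those of DS have $\mu=T^\tau$, and non-cointegrated random walks have $\mu=T$. If $D_T^{-1}F'FD_T^{-1}$ converges in distribution to an almost surely positive definite limit for a diagonal $D_T$, then $T\mu$ can be taken as the smallest squared diagonal entry of $D_T$. Trends, breaks and explosive components may thus be mixed, and $\mu\to0$ is allowed.

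Assumption 2 keeps cross-section dependence weak and lets $\Omega$ absorb the serial dependence. Part (b) follows from (a) whenever $v$ is linear in independent standardized variables with bounded fourth moments (Section 5.1). By \emph{short memory} we mean that $\Omega=I_T$ is admissible. Our criteria are unaffected by a common rescaling of the data, so $\tr\Omega=T$ is a normalization that makes $\mu$ a signal-to-noise ratio. Assumption 4 is needed only for the IC.

Let $M_0$ maximize $|\det(\bG q_M)|$ over $|M|=m$. By Assumption 3 and the Cauchy--Binet formula, this maximum is bounded away from zero and $\|(\bG q_{M_0})^{-1}\|=O(1)$. Define
\begin{align}
\rho=\frac{\lambda_1(\Omega)}T,\qquad \omega=\frac{\|\Omega\|}T,\qquad \eta=\frac1N+\omega^2+\frac{\rho}{N\mu},
\end{align}
and note that $T^{-1}\leq\omega^2\leq\rho\leq\omega\leq1$. Proposition 1 measures every $Q_M$ against one common matrix, which removes the need to distinguish nested from non-nested sets.

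\textbf{Proposition 1.} \emph{Let Assumptions 1--4 hold and $N\mu\to\infty$. Then w.p.a.1 $\ln\det Q_M=\ln\det W+L(M)$ for all $M$, where $W$ does not depend on $M$ and $L(M)\geq0$. Moreover:}
\begin{itemize}
\item[(a)] \emph{$L(M_0)=O_p(\eta)$.}
\item[(b)] \emph{If $g<m$, then w.p.a.1 $L(M)\geq(m-g)\ln(1+\xi\mu)$, where $\xi\geq0$ and $1/\xi=O_p(1)$.}
\item[(c)] \emph{If $\eta/\mu\to0$ and a possibly random $M$ has $L(M)=O_p(\eta)$, then $\bG q_M$ has rank $m$ w.p.a.1 and $\sigma_m(\bG q_M)^{-2}=O_p(N\eta)$.}
\end{itemize}

\emph{\textbf{Proof:} Section 5.3 of the Supplement.}

The three terms of $\eta$ are three ways in which a redundant average improves the fit. It contains each unit's own error, which gives $1/N$. It tends to point in the directions where all errors vary most, which gives $\omega^2$. It can also remove noise from a relevant average whose factor lies in such a direction, which gives $\rho/(N\mu)$. None of them can be omitted.

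\textbf{Theorem 1.} \emph{Fix $m<k$ and sequences $T$, $\mu$, $p$ and $\Omega$ with $\rho\to0$. Then $\Prob(\widehat M\in\mathcal M_0)\to1$ in every model that satisfies Assumptions 1--4 for some $\kappa$ if and only if}
\begin{align}
p/\eta\to\infty\quad\text{\emph{and}}\quad (e^{kp}-1)/\mu\to0. \label{iff}
\end{align}
\emph{Condition \eqref{iff} is also sufficient when $m=k$, and it implies $\sigma_m(\bG q_{\widehat M})^{-2}=O_p(N\eta)$.}

\textbf{Proof.} Under \eqref{iff}, $p/\mu\to0$. Hence $\eta/\mu\to0$, $N\mu\to\infty$, $\eta\to0$ and $\eta=o(\min(p,1))$. If $g>m$, Proposition 1(a) gives $\IC(M)-\IC(M_0)\geq kp-O_p(\eta)$. If $g<m$, we use part (b) and the fact that $\xi\mu\geq2(e^{kp}-1)$ w.p.a.1 to get
\begin{align*}
\IC(M)-\IC(M_0)\geq(m-g)\ln(2-e^{-kp})-O_p(\eta)\geq\tfrac14\min(p,1)-O_p(\eta).
\end{align*}
Both bounds are positive w.p.a.1, so $|\widehat M|=m$ w.p.a.1. On that event $L(\widehat M)\leq L(M_0)$, and part (c) completes the proof of sufficiency. Necessity is proved in Section 5.4. $\square$

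Under short memory, $\rho=\omega^2=1/T$, and \eqref{iff} reduces to \eqref{short} because the latter implies $T\mu\to\infty$. For the factors of DS with $\tau>0$, the exact condition is
\begin{align*}
p\min(N,T)\to\infty\quad\text{and}\quad \tau\ln T-kp\to\infty.
\end{align*}
So the penalty need not vanish, and may grow almost as fast as $(\tau/k)\ln T$. In general, some penalty satisfies \eqref{iff} exactly when $\mu/\eta\to\infty$; one may then take $p=\{\eta\min(\mu,1)\}^{1/2}$. Equivalently,
\begin{align}
\mu\big/\big(N^{-1}+\omega^2+\sqrt{\rho/N}\,\big)\to\infty. \label{ICthr}
\end{align}
Since $\eta\to0$, the last claim of Theorem 1 also excludes sets whose mean loadings are within $O(N^{-1/2})$ of a singular matrix.

The criterion of MW selects from the averages of $Z_i=[y_i,X_i]=FC_i+U_i$. With $Q_M$ computed from $Z_i$, it equals $\ln(\widehat b'Q_M\widehat b)+gp$, where $\widehat b=(1,-\widehat\beta')'$ and $\widehat\beta$ is a first-stage slope estimator.

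\textbf{Corollary 1.} \emph{Let Assumptions 1--4 hold for $Z_i$. Suppose that $\widehat b\to_pb$ for a constant $b$, and $N^{-1}\sum_iC_ibb'C_i'\succeq\kappa^{-1}I_m$. If $p/\eta\to\infty$ and $(e^{mp}-1+\rho)/\mu\to0$, then the criterion of MW is consistent.}

\emph{\textbf{Proof:} Section 5.5 of the Supplement.}

No rate is required of $\widehat\beta$. The argument of DS for this criterion needs $\tau<1/2$, and also $T^\tau/\sqrt N\to0$ under heterogeneous slopes. Both restrictions disappear.

\textbf{Remark 1.} \emph{The proof of sufficiency uses Assumptions 2 and 4 only through $\rho\to0$ and the bounds in Lemma 1 below. With $\rho=\omega^2=1/T$, the proof of DS relies on the same bounds, so it covers their theorem under any primitive conditions that deliver them. Some restriction beyond their printed Assumption 2 is needed. Take $m=1$, $k=2$, $\Gamma_i=(1,0)$, even $N$, and i.i.d.\ standard normal factors and errors. Add $\{(-1)^i+N^{-1/2}\}h_t$ to the second error, with $h_t$ another such sequence. Both of their covariance limits for these errors equal $\mathrm{diag}(1,2)$. Yet the second average has squared correlation $1/2$ with $h_t$. Thus $Q_{\{1\}}\to_p\mathrm{diag}(1,2)$ and $Q_{\{1,2\}}\to_p\mathrm{diag}(1,3/2)$, and every vanishing penalty fails.}

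\textbf{Remark 2.} \emph{Persistent errors defeat the usual penalties even in the simplest design. Let $m<k$, $\Gamma_i=[I_m,0]$, and let the columns of $\V$ be i.i.d.\ $\mathcal N(0,\Omega)$ for any $\Omega$. If $t_m(\Omega^2)>0$ and $p=o(t_m(\Omega^2)/T^2)$, then the IC is inconsistent for every $F$ independent of $\V$ (Section 5.4). Normalized random walks have $\lambda_l(\Omega)\asymp T/l^2$, so every vanishing penalty fails for them. This parallels the spurious factors of \citet{OW21}.}

\section{A Rate-Optimal Criterion}

To go below \eqref{ICthr}, we reward the volume spanned by the selected averages instead of their fit to individual units. For a sequence $c_N\to\infty$ and $j\in\{1,2\}$, let $\widetilde M_j$ minimize the volume criterion
\begin{align}
\VC_j(M)=-\ln|\det(q_M'G_jq_M)|+g\ln(c_N\widehat s_j/N),\qquad \VC_j(\emptyset)=0.
\end{align}
The first version allows weak cross-section dependence and uses
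\begin{align*}
G_1=\frac1T\bX'\bX,\qquad \widehat s_1=\frac{t_k(\X\X')}{NT}.
\end{align*}
The second is for independent units. Assign the units to groups $\mathcal I_1$ and $\mathcal I_2$ by fair coin tosses, independent of each other and of $(F,\V)$. Let $\X_h=[X_i]_{i\in\mathcal I_h}$, $\bX^{(h)}=2N^{-1}\sum_{i\in\mathcal I_h}X_i$ and $Y=\X_1'\X_2$, and use
\begin{align*}
G_2=\frac1T\bX^{(1)\prime}\bX^{(2)},\qquad \widehat s_2=\frac{2\,t_k(YY')^{1/2}}{NT}.
\end{align*}
The statistic $\widehat s_j$ estimates the order of $s_j$, where $s_1=1$ and $s_2=\omega$. This requires that the errors are not themselves nearly of low rank. Let $\bO=N^{-1}\sum_i\E V_iV_i'$.

\textbf{Assumption 5($j$).} $t_{k+jm}(\bO^j)\geq\kappa^{-1}\tr(\Omega^j)$ for large $N$.

Assumption 5(1) follows from Assumptions 2 and 4. Both versions hold if $\bO\succeq c\Omega$ and $\lambda_{k+2m+1}(\Omega)\geq c\lambda_1(\Omega)$ for some $c>0$. This covers stationary errors with spectral density bounded above and away from zero, random walks, and fixed $T>k+2m$ with nonsingular errors.

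\textbf{Theorem 2.} \emph{Let Assumptions 1--3 and 5($j$) hold. If $j=2$, let $V_1,\ldots,V_N$ also be independent. Suppose that $c_N\to\infty$ and $N\mu/(c_Ns_j)\to\infty$. Then, whether or not $T$ grows, $\Prob(\widetilde M_j\in\mathcal M_0)\to1$ and}
\begin{align*}
|\det(\bG q_{\widetilde M_j})|=\max_{|M|=m}|\det(\bG q_M)|+o_p(1).
\end{align*}
\emph{Assumption 5($j$) can be dropped if $s_j$ is used in place of $\widehat s_j$.}

\emph{\textbf{Proof:} Section 5.6 of the Supplement.}

The selected loading matrix therefore has a bounded inverse. Since $c_N$ may diverge arbitrarily slowly, consistent selection is possible whenever $N\mu/s_j\to\infty$. A default such as $c_N=\ln N$ needs no knowledge of $\mu$ or $\Omega$ and costs only that factor. The condition is also necessary.

\textbf{Theorem 3.} \emph{Fix $m<k$, $j\in\{1,2\}$ and sequences $T\geq m$, $\mu$ and $\Omega$ with $N\mu/s_j\not\to\infty$. Every selection rule, even a randomized one that knows $m$, $\mu$ and $\Omega$, is inconsistent in some model satisfying Assumptions 1--3 and $\bO\succeq\Omega$. For $j=2$, the columns of $\V$ can be taken i.i.d.\ $\mathcal N(0,\Omega)$.}

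\emph{\textbf{Proof:} Section 5.7 of the Supplement.}

Assumption 2 implies $\bO\preceq\kappa k\Omega$. Hence the models in Theorem 3 satisfy Assumption 5($j$) whenever any model with the given $\Omega$ does, and Theorems 2 and 3 concern the same class. Table 1 collects the thresholds.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Errors & $\omega$ & $\IC$, best penalty & $\VC_1$ & $\VC_2$\\
\midrule
Short memory & $T^{-1/2}$ & $N^{-1}+T^{-1}$ & $N^{-1}$ & $N^{-1}T^{-1/2}$\\
Long memory & $T^{2d-1}$ & $N^{-1}+T^{4d-2}+N^{-1/2}T^{d-1/2}$ & $N^{-1}$ & $N^{-1}T^{2d-1}$\\
Random walk & $1$ & see Remark 2 & $N^{-1}$ & $N^{-1}$\\
\bottomrule
\end{tabular}
\caption{Order that $\mu$ must exceed. Long memory means autocovariances asymptotically proportional to $h^{2d-1}$ at lag $h$, with $1/4<d<1/2$. The last two columns are optimal among all rules, for weakly dependent and for independent units respectively.}
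\end{table}

As an illustration, take short-memory errors and a common shock of unit size that lasts one period, so that $\mu=1/T$. No penalty makes the IC consistent over the class with this $\mu$, however large $N$ is. With a suitable $c_N$, $\VC_1$ is consistent if $N/T\to\infty$, and $\VC_2$ if $N/\sqrt T\to\infty$.

\textbf{Remark 3.} \emph{With $\widehat s_1$ replaced by one, the proof for $\VC_1$ uses nothing about the errors except $\|\bV\|^2=O_p(T/N)$. It therefore applies under the assumptions of DS exactly as printed, including the example in Remark 1.}

\textbf{Remark 4.} \emph{When $\omega/N\ll\mu\lesssim1/N$, $\VC_2$ identifies averages that load on all factors, although these averages need not estimate the weakest factor consistently.}

\section{Conclusion}

Consistent selection of CAs requires a lower bound on the smallest eigenvalue of $F'F$ and no model for factor dynamics. The serial dependence that matters is that of the errors. Condition \eqref{iff} describes all penalties for which the IC of DVS is consistent over our class, and the volume criterion attains the smallest signal order at which any rule is consistent. These are asymptotic statements about orders, with $k$ fixed. We have not studied the finite-sample choice of $c_N$ and report no simulations.

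\section{Supplement}
\renewcommand{\theequation}{A.\arabic{equation}}

Sections 5.1 and 5.2 collect moment bounds. Sections 5.3--5.5 treat the ICs, and Sections 5.6 and 5.7 prove Theorems 2 and 3. Inverses are taken on events whose probability tends to one.

\subsection{Assumptions}

Let $v=Ae$, where $e$ has independent entries with mean zero, unit variance and bounded fourth moments. Then $\Var(v'Bv)\leq C\|A'BA\|^2=C\tr(B'AA'BAA')$. If $AA'\preceq\kappa\Psi$, this is at most $C\kappa^2\|\Psi^{1/2}B\Psi^{1/2}\|^2$. So Assumption 2(a) implies 2(b), with a larger constant.

For non-random $a,b\in\mathbb R^{Nk}$ and $B\in\mathbb R^{T\times T}$, we have $\V a=(a'\otimes I_T)v$ and $a'\V'B\V b=v'(ab'\otimes B)v$. Assumption 2 thus gives
\begin{align}
\E(\V aa'\V')\preceq\kappa\|a\|^2\Omega,\qquad \Var(a'\V'B\V b)\leq\kappa\|a\|^2\|b\|^2\|\Omega^{1/2}B\Omega^{1/2}\|^2. \label{mom}
\end{align}
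By independence, these bounds also hold conditionally on $F$, with $B$ a function of $F$. Taking traces in the first one gives $\E\V'\V\preceq\kappa TI_{Nk}$. Each column of $\bV$ equals $\V a$ for some $a$ with $\|a\|^2=1/N$.

\subsection{Auxiliary Results}

\textbf{Lemma 1.} \emph{Under Assumptions 1 and 2:}
\begin{itemize}
\item[(a)] \emph{$\|\V\|^2=O_p(NT)$ and $\|\bV\|^2=O_p(T/N)$;}
\item[(b)] \emph{$\|P_F\V\|^2=O_p(NT\rho)$, $\|P_F\bV\|^2=O_p(T\rho/N)$ and $\|F^+\bV\|^2=O_p(\rho/(N\mu))$;}
\item[(c)] \emph{$\|\V'\bV\|^2=O_p(T^2(N^{-1}+\omega^2))$;}
\item[(d)] \emph{if Assumption 4 also holds, the eigenvalues of $(NT)^{-1}\sum_iV_i'V_i$ and $NT^{-1}\bV'\bV$ lie within $o_p(1)$ of $[1/\kappa,\kappa]$.}
\end{itemize}

\textbf{Proof.} By \eqref{mom}, $\E\|\V a\|^2\leq\kappa T\|a\|^2$ and $\E(\|P_F\V a\|^2\mid F)\leq\kappa mT\rho\|a\|^2$. Together with $\|F^+A\|^2\leq\|P_FA\|^2/\lambda_{\min}(F'F)$, this gives (a) and (b). If $\|a\|^2=1/N$, the mean of $\V'\V a$ has squared norm at most $\kappa^2T^2/N$, and each of its $Nk$ coordinates has variance at most $\kappa T^2\omega^2/N$. This gives (c). The matrices in (d) have means between $\kappa^{-1}I_k$ and $\kappa I_k$. By \eqref{mom} and Minkowski's inequality, their entries have standard deviation at most $\sqrt\kappa\,\omega\leq\sqrt{\kappa\rho}\to0$. $\square$

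Let $H=P_F^\perp\bV$ and $P=P_F+P_H$. The range of $P$ contains the columns of $F$ and $\bX$, so $P-P_M$ is a projection for every $M$. Define
\begin{align*}
W=\frac1{NT}\sum_iV_i'(I-P)V_i,\qquad D_M=\frac1{NT}\sum_iX_i'(P-P_M)X_i,
\end{align*}
and $L(M)=\ln\det(I_k+W^{-1}D_M)$.

\textbf{Lemma 2.} \emph{Under Assumptions 1--4:}
\begin{itemize}
\item[(a)] \emph{w.p.a.1, the eigenvalues of $NT^{-1}H'H$ and $W$ lie in $[1/(2\kappa),2\kappa]$;}
\item[(b)] \emph{$(NT)^{-1}\|P_H\V\|^2=O_p(N^{-1}+\omega^2)$ and $(NT)^{-1}\|P\V\|^2=O_p(N^{-1}+\rho)$;}
\item[(c)] \emph{$Q_M=W+D_M$ and $D_M\succeq T^{-1}\bX'P_M^\perp\bX$ for every $M$.}
\end{itemize}

\textbf{Proof.} The claim on $H'H=\bV'\bV-\bV'P_F\bV$ follows from Lemma 1(b),(d). Hence, w.p.a.1,
\begin{align*}
\frac{\|P_H\V\|^2}{NT}\leq\frac{2\kappa}{T^2}\|H'\V\|^2\leq\frac{2\kappa}{T^2}\big(\|\bV'\V\|+\|P_F\bV\|\|P_F\V\|\big)^2=O_p(N^{-1}+\omega^2+\rho^2).
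\end{align*}
Since $\rho^2\leq\omega^2\leq\rho$, this and Lemma 1(b) prove (b). It follows that $W=(NT)^{-1}\sum_iV_i'V_i+o_p(1)$, which completes (a). The identity in (c) holds because $(I-P)X_i=(I-P)V_i$. For the inequality, apply $N^{-1}\sum_iA_i'A_i\succeq\overline A'\overline A$ to $A_i=(P-P_M)X_i$, whose average is $P_M^\perp\bX$. $\square$

\textbf{Lemma 3.} \emph{Let Assumptions 1--4 hold. Suppose that a possibly random $M$ satisfies $\|P_M^\perp F\|^2=O_p(Tr_N)$ for a non-random $r_N=o(\mu)$. Then $\bG q_M$ has rank $m$ w.p.a.1 and $\sigma_m(\bG q_M)^{-2}=O_p(Nr_N)$.}

\textbf{Proof.} Write $F=\bX q_MB+R$ with $R=P_M^\perp F$. Multiplying by $P_F^\perp$ gives $Hq_MB=-P_F^\perp R$, so $\|B\|^2=O_p(Nr_N)$ by Lemma 2(a). Multiplying instead by $F^+$ gives
\begin{align*}
I_m=\bG q_MB+F^+\bV q_MB+F^+R.
\end{align*}
The last two terms have squared norms $O_p(\rho r_N/\mu)$ and $O_p(r_N/\mu)$. Thus $\bG q_MB=I_m+o_p(1)$. So w.p.a.1 the rank is $m$ and $\sigma_m(\bG q_M)\geq1/(2\|B\|)$. $\square$

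\subsection{Proof of Proposition 1}

The decomposition and $L(M)\geq0$ follow from Lemma 2. By the same lemma, w.p.a.1,
\begin{align}
\ln\Big(1+\frac{\tr D_M}{2\kappa}\Big)\leq\ln\det\Big(I_k+\frac{D_M}{2\kappa}\Big)\leq L(M)\leq2\kappa\tr D_M. \label{sand}
\end{align}
Put $\tG_i=F^+X_i=\Gamma_i+F^+V_i$ and $\tG=F^+\bX$. Lemma 1(b) and $N\mu\to\infty$ give
\begin{align}
\tG=\bG+o_p(1),\qquad N^{-1}\sum_i\|\tG_i\|^2=O_p(1+\rho/\mu). \label{tG}
\end{align}

\subsubsection{Case of $M=M_0$}

Let $B_i=(\tG q_{M_0})^{-1}\tG_i$. Since $PX_i=F\tG_i+P_HV_i$ and $\bX=F\tG+H$, the factors cancel exactly in
\begin{align*}
PX_i-\bX q_{M_0}B_i=P_HV_i-Hq_{M_0}B_i.
\end{align*}
The matrix $(P-P_{M_0})X_i$ is the least squares residual of $PX_i$ on $\bX q_{M_0}$, so its norm is no larger than that of the left side. By Lemma 2 and \eqref{tG},
\begin{align*}
\tr D_{M_0}\leq\frac{2\|P_H\V\|^2}{NT}+\frac{2\|H\|^2}{T}\cdot\frac1N\sum_i\|B_i\|^2=O_p(\eta).
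\end{align*}
Part (a) now follows from \eqref{sand}.

\subsubsection{Case of $g<m$}

The matrix $\bX'P_M^\perp\bX$ differs from $\bX'\bX$ by a matrix of rank at most $g$, and $\bX'\bX\succeq\tG'F'F\tG$. Lemma 2(c) and Weyl's inequality give
\begin{align*}
\lambda_{m-g}(D_M)\geq T^{-1}\lambda_m(\bX'\bX)\geq T^{-1}\sigma_m(\tG)^2\lambda_{\min}(F'F).
\end{align*}
By \eqref{sand}, part (b) holds with $\xi=\sigma_m(\tG)^2\lambda_{\min}(F'F)/(2\kappa T\mu)$. Here $1/\xi=O_p(1)$ by \eqref{tG} and Assumptions 1 and 3.

\subsubsection{Case of $L(M)=O_p(\eta)$}

As $\eta\to0$, \eqref{sand} gives $\tr D_M=O_p(\eta)$. Hence $\|P_M^\perp\bX\|^2=O_p(T\eta)$ by Lemma 2(c). Since $F=(\bX-\bV)\bG^+$ and $\eta\geq1/N$, we obtain $\|P_M^\perp F\|^2=O_p(T\eta)$. Lemma 3 with $r_N=\eta$ proves (c). $\square$

\subsection{Proof of Necessity in Theorem 1}

\subsubsection{A Family of Models}

Let $\Gamma_i=\Gamma=[I_m,0]$, so that $M_0=\{1,\ldots,m\}$ is the only member of $\mathcal M_0$. Let $V_i=A+E_i-\overline E$, where all columns of the $E_i$ are i.i.d.\ $\mathcal N(0,\Omega_*)$ and independent of $(F,A)$. Then $\bX=F\Gamma+A$ and $X_i-\bX=E_i-\overline E$.

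Let $\Pi$ be a projection determined by $(F,A)$. Conditionally on $(F,A)$, the matrix $\sum_i(E_i-\overline E)'\Pi(E_i-\overline E)$ is distributed as a sum of $N-1$ independent copies of $E_1'\Pi E_1$. Each copy has mean $\tr(\Pi\Omega_*)I_k$, and its entries have variance at most $2\{\tr(\Pi\Omega_*)\}^2$. Therefore
\begin{align}
\frac1{NT}\sum_iX_i'\Pi X_i=\frac{\bX'\Pi\bX}T+\frac{\tr(\Pi\Omega_*)}T\{I_k+O_p(N^{-1/2})\}. \label{Pi}
\end{align}
The same formula holds with $(V_i,A)$ in place of $(X_i,\bX)$.

Let $M_1=M_0\cup\{k\}$, and let $z$ be the residual of the last column of $\bX$ on the first $m$. Concavity of $\ln\det$ gives
\begin{align*}
\Delta:=\ln\det Q_{M_0}-\ln\det Q_{M_1}\geq\tr(Q_{M_0}-Q_{M_1})/\lambda_1(Q_{M_0}).
\end{align*}
Apply \eqref{Pi} with $\Pi=P_z$ and with $\Pi=P_{M_0}^\perp$. Since $\|P_z\bX\|\geq\|z\|$ and $\|P_{M_0}^\perp\bX\|\leq\|A\|$, we find that, whenever $\|A\|^2=o_p(\tr\Omega_*)$,
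\begin{align}
\Delta\geq\frac{1+o_p(1)}{\tr\Omega_*}\Big(\|z\|^2+k\frac{z'\Omega_*z}{\|z\|^2}\Big). \label{gain}
\end{align}
If $\Delta>kp$, then $\widehat M\neq M_0$.

We now specify $F$ and $A$. Let $(\lambda_l,u_l)$ be the ordered eigenpairs of $\Omega$. Fix $\delta>0$, $\alpha\in(0,1/(2k))$ and a set $J_0$ of $m$ indices. Going through the other indices in increasing order, cut consecutive blocks $J_k,J_{k-1},\ldots,J_1$ with $\sum_{l\in J_h}\lambda_l=(\alpha+o(1))T$. This is possible because $\lambda_1=o(T)$. With independent random signs $\epsilon_l$ and $\chi\in\{0,1\}$, put
\begin{align*}
F=\sqrt{\delta T\mu}\,[u_l]_{l\in J_0},\qquad a_h=\frac1{\sqrt N}\sum_{l\in J_h}\sqrt{\lambda_l}\,\epsilon_lu_l,\qquad A=[a_1,\ldots,a_{k-1},a_k+\chi a_1].
\end{align*}
The $a_h$ are orthogonal to each other and to $F$, and $\|a_h\|^2\sim\alpha T/N$. We always take $\Omega_*\preceq\Omega$ with $\tr\Omega_*/T$ tending to a positive limit.

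Assumptions 1 and 3 clearly hold. The covariance of $\sqrt N\,\mathrm{vec}(A)$ is at most $4I_k\otimes\Omega$, so $\E vv'\preceq5\Psi$, and Section 5.1 gives Assumption 2. Assumption 4 holds because $NA'A/T$ has a nonsingular limit and $\sum_i\E V_i'V_i\succeq(N-1)\tr(\Omega_*)I_k$.

\subsubsection{The Three Conditions}

Suppose that the IC is consistent in all these models.

\emph{Step 1: $p/(N^{-1}+\omega^2)\to\infty$.} Otherwise, $p\leq C(N^{-1}+\omega^2)$ along a subsequence. Let $J_0$ be the last $m$ indices, $\chi=0$, $\delta=1$ and $\Omega_*=\alpha\sum_{l\in J_k}\lambda_lu_lu_l'$. Then $z=a_k$ and $\tr\Omega_*\sim\alpha^2T$. Because $J_k$ holds the largest eigenvalues,
\begin{align*}
\frac{z'\Omega_*z}{\|z\|^2}=\alpha\frac{\sum_{l\in J_k}\lambda_l^2}{\sum_{l\in J_k}\lambda_l}\geq\alpha\frac{\sum_l\lambda_l^2}{\sum_l\lambda_l}=\alpha T\omega^2.
\end{align*}
By \eqref{gain}, $\Delta\geq(1+o_p(1))(N^{-1}+\omega^2)/\alpha$. For small $\alpha$, this exceeds $kp$ w.p.a.1 along the subsequence, a contradiction.

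\emph{Step 2: $(e^{kp}-1)/\mu\to0$.} Otherwise, $e^{kp}-1\geq c\mu$ along a subsequence for some $c>0$. Keep $J_0$ and $\chi$, and take $\Omega_*=\Omega$ and $\delta=c/8$. The $m$ smallest eigenvalues of $\Omega$ sum to at most $m$, so $\|P_F\V\|^2=O_p(N)$ by \eqref{mom}. As $T^{-1}\leq\omega^2$, Lemma 2(b) and Step 1 give
\begin{align*}
\zeta:=(NT)^{-1}\|P\V\|^2=O_p(N^{-1}+\omega^2)=o_p(\min(p,1)).
\end{align*}
Also $W\to_pI_k$ by \eqref{Pi}, and $D_\emptyset\preceq2\delta\mu\Gamma'\Gamma+2\zeta I_k$ because $PX_i=F\Gamma+PV_i$. Hence $L(\emptyset)\leq m\ln(1+4\delta\mu)+4k\zeta$ w.p.a.1. Along the subsequence $1+4\delta\mu\leq(1+e^{kp})/2$. Since $L(M_0)\geq0$, w.p.a.1
\begin{align*}
\IC(\emptyset)-\IC(M_0)\leq m\ln\frac{1+e^{-kp}}2+4k\zeta\leq-\tfrac14\min(p,1)+4k\zeta<0,
\end{align*}
again a contradiction.

\emph{Step 3: $pN\mu/\rho\to\infty$.} Steps 1 and 2 imply $N\mu\to\infty$. Suppose that $p\leq C\rho/(N\mu)$ along a subsequence. Let $J_0=\{1,\ldots,m\}$, $\chi=1$ and $\Omega_*=\Omega$. The first $m$ columns of $\bX$ are orthogonal. With $f_1=\sqrt{\delta T\mu}\,u_1$, we thus have
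\begin{align*}
z=a_k+a_1-\frac{\|a_1\|^2}{\|f_1\|^2+\|a_1\|^2}(f_1+a_1).
\end{align*}
Consequently $\|z\|^2\leq\|a_k+a_1\|^2\sim2\alpha T/N$ and $(u_1'z)^2\sim\alpha^2T/(\delta N^2\mu)$. As $z'\Omega z\geq T\rho(u_1'z)^2$, \eqref{gain} yields
\begin{align*}
\Delta\geq(1+o_p(1))\frac{k\alpha}{2\delta}\cdot\frac{\rho}{N\mu}.
\end{align*}
For small $\delta$, this exceeds $kp$ w.p.a.1 along the subsequence, a contradiction. The three steps together give \eqref{iff}. $\square$

\subsubsection{Proof of Remark 2}

This design has the form $V_i=A+E_i-\overline E$ with $\Omega_*=\Omega$ and i.i.d.\ $\mathcal N(0,\Omega/N)$ columns in $A$. The derivation of \eqref{gain} did not use $\rho\to0$, so it applies, and $N\|z\|^2=O_p(T)$. Given $P_{M_0}$, $Nz'\Omega z$ is a nonnegative Gaussian quadratic form. By eigenvalue interlacing, its mean satisfies $\|P_{M_0}^\perp\Omega P_{M_0}^\perp\|^2\geq t_m(\Omega^2)$. Its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it exceeds $t_m(\Omega^2)/2$ with probability at least $1/12$. Hence $\liminf\Prob(\Delta>kp)\geq1/12$. $\square$

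\subsection{Proof Changes for the IC of MW}

Define $P$, $W$ and $D_M$ from $Z_i$, and replace $L(M)$ by $L^*(M)=\ln(1+\widehat b'D_M\widehat b/\widehat b'W\widehat b)\geq0$. As before, $L^*(M_0)=O_p(\eta)=o_p(\min(p,1))$. So the minimizer $M$ satisfies $|M|\leq m$ w.p.a.1, and $L^*(M)\leq mp+O_p(\eta)$. Since $e^{mp}\min(p,1)\leq2(e^{mp}-1)$, it follows that $\widehat b'D_M\widehat b=O_p(e^{mp}-1)$. Now
\begin{align*}
P_M^\perp FC_i\widehat b=(P-P_M)Z_i\widehat b-(P-P_M)U_i\widehat b,
\end{align*}
and $N^{-1}\sum_iC_i\widehat b\widehat b'C_i'\succeq I_m/(2\kappa)$ w.p.a.1. Averaging squared norms over $i$ and using Lemma 2(b) gives $\|P_M^\perp F\|^2=O_p(Tr_N)$, with $r_N=e^{mp}-1+N^{-1}+\rho=o(\mu)$. By Lemma 3, $\overline Cq_M$ has rank $m$ w.p.a.1. Together with $|M|\leq m$, this proves Corollary 1. $\square$

\subsection{Proof of Theorem 2}

\textbf{Lemma 4.} \emph{Under the conditions of Theorem 2, $\widehat s_j/s_j$ and $s_j/\widehat s_j$ are $O_p(1)$.}

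\textbf{Proof.} \emph{Removing the factors.} By the Eckart--Young theorem, $t_r(AA')$ is the squared distance from $A$ to the matrices of rank at most $r$. The matrix $\X-\V$ has rank at most $m$. Define $\V_h$ like $\X_h$. Then $Y-\V_1'P_F^\perp\V_2=\X_1'P_F\X_2$ has rank at most $m$, and so $Y-\V_1'\V_2$ has rank at most $2m$. Therefore
\begin{align}
t_{k+m}(\V\V')\leq t_k(\X\X')\leq\|\V\|^2,\qquad t_{k+2m}(\V_1\V_1'\V_2\V_2')\leq t_k(YY')\leq\|\V_1'P_F^\perp\V_2\|^2. \label{EY}
\end{align}

\emph{Upper bounds.} Lemma 1(a) gives $\widehat s_1=O_p(1)$. For $j=2$, condition on $F$ and the split. The entries of $\V_1'P_F^\perp\V_2$ have mean zero by independence. They have variance at most $\kappa\|\Omega\|^2$ by \eqref{mom}, since $0\preceq\Omega^{1/2}P_F^\perp\Omega^{1/2}\preceq\Omega$. Thus $\widehat s_2=O_p(\omega)$.

\emph{A concentration bound.} For positive semi-definite $A$, $A^*$ and $B$, Weyl's inequality gives
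\begin{align}
|t_r(BA)-t_r(BA^*)|\leq|\tr K|+r\|K\|,\qquad K=B^{1/2}(A-A^*)B^{1/2}. \label{weyl}
\end{align}
For a fixed set $\mathcal I$ of units, let $\widehat\Omega_{\mathcal I}=N^{-1}\sum_{i\in\mathcal I}V_iV_i'$ and $\Omega_{\mathcal I}=\E\widehat\Omega_{\mathcal I}\preceq\kappa k\Omega$. Take these as $A$ and $A^*$. Let $B$ be non-random, and let $b_s$ be the columns of $B^{1/2}$. Then $K_{st}$ is the centered version of $N^{-1}v'(J\otimes b_sb_t')v$, where $J$ is a diagonal zero-one matrix of order $Nk$. Assumption 2(b) gives
\begin{align*}
\E K_{st}^2\leq\kappa kN^{-1}(b_s'\Omega b_s)(b_t'\Omega b_t).
\end{align*}
Summing shows that both $\E\|K\|$ and $\E|\tr K|$ are at most $(\kappa k/N)^{1/2}\tr(B\Omega)$. Hence
\begin{align}
\E\,|t_r(B\widehat\Omega_{\mathcal I})-t_r(B\Omega_{\mathcal I})|\leq(r+1)(\kappa k/N)^{1/2}\tr(B\Omega). \label{conc}
\end{align}

\emph{Lower bounds.} With $B=I_T$ and all units in $\mathcal I$, \eqref{EY}, \eqref{conc} and Assumption 5(1) give $\widehat s_1\geq\kappa^{-1}-o_p(1)$.

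For $j=2$, put $r=k+2m$ and condition on the split. Apply \eqref{conc} to $\mathcal I_1$ with $B=\widehat\Omega_{\mathcal I_2}$, conditionally on $\V_2$; independence permits this. Then apply it to $\mathcal I_2$ with $B=\Omega_{\mathcal I_1}$. In both cases $\E\tr(B\Omega)\leq\kappa k\|\Omega\|^2$. Since $t_r(AB)=t_r(BA)$,
\begin{align*}
t_r(\widehat\Omega_{\mathcal I_1}\widehat\Omega_{\mathcal I_2})=t_r(\Omega_{\mathcal I_1}\Omega_{\mathcal I_2})+O_p(N^{-1/2}\|\Omega\|^2).
\end{align*}
Averaging over the split,
\begin{align*}
\E\|\Omega_{\mathcal I_h}-\bO/2\|^2=\frac1{4N^2}\sum_i\|\E V_iV_i'\|^2=O(\|\Omega\|^2/N).
\end{align*}
The right side of \eqref{weyl} is at most $(r+1)\|B\|\|A-A^*\|$. We may therefore replace each $\Omega_{\mathcal I_h}$ by $\bO/2$ at a further cost of $O_p(N^{-1/2}\|\Omega\|^2)$. By \eqref{EY} and Assumption 5(2),
\begin{align*}
\widehat s_2^{\,2}\geq4T^{-2}t_r(\widehat\Omega_{\mathcal I_1}\widehat\Omega_{\mathcal I_2})=T^{-2}t_r(\bO^2)+o_p(\omega^2)\geq(\kappa^{-1}-o_p(1))\omega^2.\qquad\square
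\end{align*}

\textbf{Proof of Theorem 2.} For $j=1$, set $\bX^{(1)}=\bX^{(2)}=\bX$. Define $\bV^{(h)}$ and $\bG^{(h)}$ like $\bX^{(h)}$, and let $\tG^{(h)}=\bG^{(h)}+F^+\bV^{(h)}$. Splitting along $P_F$ and $P_F^\perp$ gives the exact identity
\begin{align*}
G_j=\tG^{(1)\prime}\,\frac{F'F}T\,\tG^{(2)}+R,\qquad R=\frac1T\bV^{(1)\prime}P_F^\perp\bV^{(2)}.
\end{align*}
We claim that
\begin{align}
\tG^{(h)}=\bG+o_p(1),\qquad \|R\|=O_p(s_j/N). \label{claim}
\end{align}
For $j=1$, both statements follow from $\|\bV\|^2=O_p(T/N)$ and $N\mu\to\infty$. For $j=2$, we have $\E\|\bG^{(h)}-\bG\|^2=N^{-2}\sum_i\|\Gamma_i\|^2\to0$. Given the split, the columns of $\bV^{(h)}$ are of the form $\V a$ with $\|a\|^2\leq4/N$. As in Lemma 1(b), $\|F^+\bV^{(h)}\|^2=O_p(\rho/(N\mu))$, which is $o_p(1)$ because $\rho\leq\omega$. Given $F$ and the split, the entries of $R$ have mean zero and variance at most $16\kappa\omega^2/N^2$. This proves \eqref{claim}.

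Put $\theta=c_N\widehat s_j/N$ and $S=F'F/(T\theta)$. By Lemma 4, \eqref{claim} and the conditions on $c_N$, both $R/\theta$ and $S^{-1}$ are $o_p(1)$. If $s_j$ replaces $\widehat s_j$, Lemma 4 is not needed. The Schur complement formula gives, for every $M$,
\begin{align*}
\frac{e^{-\VC_j(M)}}{\det S}=\left|\det\begin{pmatrix}S^{-1}&-\tG^{(2)}q_M\\ (\tG^{(1)}q_M)'&q_M'Rq_M/\theta\end{pmatrix}\right|=\left|\det\begin{pmatrix}0&-\bG q_M\\ (\bG q_M)'&0\end{pmatrix}\right|+o_p(1).
\end{align*}
The second equality holds because the determinant is uniformly continuous on bounded sets. The size of the factors enters only through $S^{-1}$, so no upper bound on $F$ is needed.

If $g\neq m$, the last matrix has rank at most $2\min(g,m)<g+m$, so its determinant is zero. If $g=m$, the absolute determinant is $\det(\bG q_M)^2$. There are finitely many sets, and $|\det(\bG q_{M_0})|$ is bounded away from zero. Both conclusions follow. $\square$

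\subsection{Proof of Theorem 3}

Let $(\lambda_l,u_l)$ be the ordered eigenpairs of $\Omega$, $n=T-m+1$ and $\Lambda=\sum_{l\leq n}\lambda_l^j$. Since $n/T\geq1/m$, we have $\Lambda\geq\tr(\Omega^j)/m$. With independent random signs $\epsilon_l$, set
\begin{align*}
w_l^2=\frac{T\mu\lambda_l^j}{\Lambda},\qquad f=\sum_{l\leq n}w_l\epsilon_lu_l,\qquad F=\big[f,\ \sqrt{T\mu}\,u_{n+1},\ldots,\sqrt{T\mu}\,u_T\big].
\end{align*}
Then $F'F=T\mu I_m$. In Model I, $\Gamma_i=[I_m,0]$ and the columns of $\V$ are i.i.d.\ $\mathcal N(0,\Omega)$, independent of $F$. Model II is obtained by interchanging variables $1$ and $k$. The unique correct sets in the two models differ. If $\Prob_{\mathrm I}$ and $\Prob_{\mathrm{II}}$ are the laws of the data, the two error probabilities of any rule therefore sum to at least $\int\min(d\Prob_{\mathrm I},d\Prob_{\mathrm{II}})$. It suffices to bound this integral away from zero along a subsequence on which $N\mu/s_j\leq C$.

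\subsubsection{Case of $j=1$}

Along the subsequence, modify Model I by adding the same independent copy $f^*$ of $f$ to the last column of every $V_i$, and again obtain Model II by interchange. Since $\E f^*f^{*\prime}\preceq m\mu\Omega$, we have $\E vv'\preceq(1+mC)\Psi$. Assumption 2 holds by Section 5.1, and $\bO\succeq\Omega$. The law of the data is now invariant under the interchange, so the integral equals one.

\subsubsection{Case of $j=2$}

The deviations $X_i-\bX$ are independent of $\bX$ and have the same law in both models. The columns of $\bX$ are independent, and only the first and last change law. Their joint law is $\nu_1\otimes\nu_0$ in Model I and $\nu_0\otimes\nu_1$ in Model II. Here $\nu_0=\mathcal N(0,\Omega/N)$, and $\nu_1$ is its convolution with the law of $f$.

Let $\ell=d\nu_1/d\nu_0$, and let $\E_0$ denote expectation under $\nu_0$. Computing coordinatewise in the basis $(u_l)$ and using $\cosh x\leq e^{x^2/2}$,
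\begin{align*}
\E_0\ell^2=\prod_{l\leq n:\,\lambda_l>0}\cosh\Big(\frac{Nw_l^2}{\lambda_l}\Big)\leq\exp\Big(\frac{N^2T^2\mu^2}{2\Lambda}\Big)\leq e^{mC^2/2}.
\end{align*}
H\"older's inequality gives $1=\E_0\ell\leq(\E_0\sqrt\ell)^{2/3}(\E_0\ell^2)^{1/3}$. Hence
\begin{align*}
\int\sqrt{d\Prob_{\mathrm I}\,d\Prob_{\mathrm{II}}}=(\E_0\sqrt\ell)^2\geq e^{-mC^2/2}.
\end{align*}
Le Cam's inequality states that $\int\min(d\Prob_{\mathrm I},d\Prob_{\mathrm{II}})\geq\frac12(\int\sqrt{d\Prob_{\mathrm I}\,d\Prob_{\mathrm{II}}})^2$ \citep[Lemma 2.3]{T09}. The two error probabilities thus sum to at least $\frac12e^{-mC^2}$. $\square$

\end{document}
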